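# On the Faces of the Rate Polytopes of Arbitrary Discrete Memoryless Multiple-Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each product input distribution of a multiple-access channel determines a polytope of achievable rates. Assuming that this polytope is non-degenerate, Marina and Rimoldi labeled and counted its faces and attached a group successive decoder to each of them. For many channels, no input distribution meets that assumption. Here we treat every discrete memoryless channel. We show that all input distributions outside an algebraic hypersurface give the same face lattice. This lattice is determined by a hypergraph that records how the transition matrix factors, and every hypergraph occurs. For these inputs, each face has a unique label, which gives its dimension, its intersections with other faces, and a partial decoding order that cannot be weakened. A recursion counts the faces of each dimension. For the remaining inputs the labels still cover all faces and the counts are upper bounds, but no algorithm can list the possible intersection patterns.

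## 1 Introduction

To describe the asynchronous capacity region of an $M$-user memoryless multiple-access channel $W$, one takes a polytope $\mathcal R$ for each product input distribution $P$ and forms their union. The faces of $\mathcal R$ matter to the receiver. A rate tuple on a face of low dimension can be approached by decoding small groups of users one after another, which is much cheaper than a joint search over all codebooks.

Group successive decoding on the dominant face was developed in [2]. Marina and Rimoldi [1] extended it to all faces of a *non-degenerate* $\mathcal R$. They labeled the faces by telescopic sequences of sets, decomposed them into products, and counted them [1, Proposition 5, Theorems 7 and 12]. Non-degeneracy requires every two users to interfere, whichever other inputs the receiver knows. This excludes whole channels. For instance, $Y=(X_1\oplus X_2,X_2\oplus X_3)$ is degenerate under every input distribution.

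General theory gives a partial answer for such channels. The region $\mathcal R$ is a polymatroid, so its faces can be described once one knows which submodular inequalities hold with equality [3], [4]. These equalities are conditional independence relations, and their polyhedral meaning is worked out in [5], [6]. That theory takes the relations as given. It does not tell us which ones a channel produces, how they vary with $P$, or which face lattices result.

In this paper we answer these questions for every discrete memoryless channel and almost every input distribution. We define a hypergraph $\mathcal H$ directly from $W$, and a class of input distributions that we call *regular*. After users who do not affect the channel are deleted, the following hold.

* Every $P$ outside the zero set of a nonzero polynomial is regular. So is every $P$ covered by [1].
* For regular $P$, the face lattice is given explicitly by $\mathcal H$, and every hypergraph arises from a channel with binary inputs. The setting of [1] is the case in which $P$ is regular and $\mathcal H$ contains all pairs.
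* For regular $P$, the groups and the partial decoding order attached to a face are necessary for successive decoding of its relative interior points.
* Regular inputs maximize the number of faces of every dimension, and they are the only inputs that maximize the number of vertices.

The main new step is the passage from an arbitrary channel to a hypergraph. Several tools have earlier sources. Our labels adapt the acyclic orientations that index the faces of hypergraphic polytopes [7]. The counting formulas are modeled on those for hypergraphic polytopes [8] and extended nestohedra [9]. Lemma 3 is an analogue of the vanishing of the $I$-measure of a Markov random field [10], and Lemma 5 is a version of the factorization criterion of [11]. Proving genericity through a nonzero polynomial is familiar from [12], where all model parameters vary, whereas here the channel is fixed. The independence structures that emerge are those called stable in [13].

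Section 2 introduces the hypergraph and the labels and contains the main result, Theorem 10. Section 3 treats decoding, and Section 4 counts faces. Section 5 covers continuous outputs and Gaussian vector channels, and deduces from a theorem of Li [14] that no computable classification covers all inputs. Section 6 is a summary.

## 2 Labeling faces by means of a hypergraph

Let $W(y|x_1,\dots,x_M)$ be a channel with finite alphabets $\mathcal X_1,\dots,\mathcal X_M,\mathcal Y$, and let $P=P_1\times\dots\times P_M$. For $S\subseteq[M]=\{1,\dots,M\}$ write $S^c=[M]\setminus S$, $X_S=(X_i)_{i\in S}$ and $R(S)=\sum_{i\in S}R_i$. Put
$$f(S)=I(X_S;Y|X_{S^c}),\qquad \mathcal R=\{R\in\mathbb R_+^M: R(S)\le f(S)\text{ for all }S\subseteq[M]\}.$$
A set $T$ is *tight* at $R$ if $R(T)=f(T)$. As in [1], $\mathcal F_{T_1,\dots,T_k|A}$ is the set of $R\in\mathcal R$ at which $T_1,\dots,T_k$ are tight and $R_i=0$ for all $i\in A$. We omit $A$ when it is empty. Faces are understood to be nonempty, and $\mathcal R$ is one of them. The *dominant face* is $\mathcal F_{[M]}$.

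User $i$ is *idle* if $W$ does not depend on $x_i$. Such a user has rate zero throughout $\mathcal R$, and deleting it changes nothing else. **We assume from now on that no user is idle.**

Since the inputs are independent,
$$f(S)=\sum_{i\in S}H(X_i)-H(X_S|Y,X_{S^c}),\tag{1}$$
and therefore
$$f(S)+f(T)-f(S\cup T)-f(S\cap T)=I(X_{S\setminus T};X_{T\setminus S}|Y,X_{(S\cup T)^c})\ge0.\tag{2}$$
Thus $f$ is submodular. In particular, for $i\in U$,
$$f(U)-f(U\setminus i)\ge f([M])-f([M]\setminus i)=I(X_i;Y)\ge 0.\tag{3}$$

Consider a chain $[M]=S_0\supseteq S_1\supseteq\dots\supseteq S_{m+1}=\emptyset$, and let $G_t=S_t\setminus S_{t+1}$. We call $R\in\mathbb R_+^M$ *decodable along the chain* if
$$R(L)\le f(L\cup S_{t+1})-f(S_{t+1})=I(X_L;Y|X_{S_t^c},X_{G_t\setminus L})\tag{4}$$
for all $t$ and all $L\subseteq G_t$. These are the usual random coding conditions for decoding $G_0,G_1,\dots,G_m$ in turn, with the earlier groups as side information [2]. The following lemma is standard.

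**Lemma 1.** (a) If $R$ is decodable along the chain, then $R\in\mathcal R$. If moreover $T$ is tight at $R$, then so is every $T\cap S_t$.

(b) $R\in\mathcal F_{S_1,\dots,S_m}$ iff $R$ is decodable along the chain and (4) is an equality for $L=G_t$, $t=1,\dots,m$.

*Proof:* By (4) and submodularity,
$$R(T\cap G_t)\le f(T\cap S_t)-f(T\cap S_{t+1}).$$
Summing over $t$ gives $R(T)\le f(T)$. If $T$ is tight, all these inequalities are equalities, and summing from $t$ to $m$ shows that $T\cap S_t$ is tight. This proves (a).

If $S_{t+1}$ is tight, (4) is the constraint of $\mathcal R$ for the set $L\cup S_{t+1}$. This gives the "only if" part of (b). The "if" part follows from (a) and from summing the equalities. □

For a sequence $\sigma=(i_1,\dots,i_r)$ of distinct users, define the *greedy point* $v^\sigma$ by
$$v^\sigma_{i_s}=f(\{i_s,\dots,i_r\})-f(\{i_{s+1},\dots,i_r\}),$$
with all other coordinates zero. By Lemma 1, $v^\sigma\in\mathcal R$, and every tail $\{i_s,\dots,i_r\}$ is tight at $v^\sigma$.

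We now define the object that governs the faces.

**Definition 2.** A function $\varphi(x_B)$ *splits* if $\varphi(x_B)=\varphi'(x_C)\varphi''(x_{B\setminus C})$ for some $\emptyset\ne C\subsetneq B$. A set $B\subseteq[M]$ with $|B|\ge2$ is a *hyperedge* if, for some $y$ and $x_{B^c}$, the slice
$$x_B\mapsto W(y|x_B,x_{B^c})$$
does not split. The set of hyperedges is $\mathcal H$. For $i\neq j$, we write $i\sim_U j$ if $\{i,j\}\subseteq B\subseteq U$ for some $B\in\mathcal H$.

The input distribution plays no part in this definition. For the binary channel $Y=X_1\oplus\dots\oplus X_M$, every set of at least two users is a hyperedge. For $Y=(X_1\oplus X_2,\dots,X_{M-1}\oplus X_M)$, each $W(y|\cdot)$ is the indicator of two complementary words, and $[M]$ is the only hyperedge.

Let $\mu(B)=\sum_{T\subseteq B}(-1)^{|B\setminus T|}f(T)$, so that $f(S)=\sum_{B\subseteq S}\mu(B)$. For distinct $i,j\in U$, put
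$$\delta(i,j,U)=f(U\setminus i)+f(U\setminus j)-f(U)-f(U\setminus\{i,j\}).$$
By (2) and the expansion of $f$,
$$\delta(i,j,U)=I(X_i;X_j|Y,X_{U^c})=-\sum_{\{i,j\}\subseteq B\subseteq U}\mu(B).\tag{5}$$

**Lemma 3.** If $|B|\ge2$ and $B\notin\mathcal H$, then $\mu(B)=0$ for every $P$.

*Proof:* For $T\subseteq B$, (1) expresses $f(T)$ as the average over $(y,x_{B^c})$ of
$$\sum_{i\in T}H(X_i)-H(X_T|X_{B\setminus T},Y=y,X_{B^c}=x_{B^c}).$$
Fix $(y,x_{B^c})$ of positive probability. The corresponding slice splits along some $C$. As $P$ is a product, $X_C$ and $X_{B\setminus C}$ are independent given $(y,x_{B^c})$. The displayed expression is then a function of $T\cap C$ plus a function of $T\setminus C$. The alternating sum of each over $T\subseteq B$ is zero, because $B\setminus C$ and $C$ are nonempty. □

By (5) and Lemma 3, $\delta(i,j,U)$ vanishes for every $P$ unless $i\sim_Uj$. A regular input is one that creates no further degeneracy.

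**Definition 4.** $P$ is *regular* if $I(X_i;Y)>0$ for all $i$, and $\delta(i,j,U)>0$ whenever $i\sim_Uj$.

To show that regular inputs exist, we must rule out dependences that always cancel when the unknown inputs are averaged out. The next lemma does so.

**Lemma 5.** Suppose that $\varphi(x_B)$ does not split, and let $i,j\in B$ be distinct. For vectors of indeterminates $p=(p_k)_{k\in B\setminus\{i,j\}}$, define a matrix $\Psi(p)$ by
$$\Psi_{ab}(p)=\sum_{x_B:\,x_i=a,\,x_j=b}\varphi(x_B)\prod_{k\in B\setminus\{i,j\}}p_k(x_k).$$
Then some $2\times2$ minor of $\Psi(p)$ is a nonzero polynomial.

*Proof:* Let
$$\Phi(p_i,p_j,p)=p_i^{\mathsf T}\Psi(p)p_j=\sum_{x_B}\varphi(x_B)\prod_{k\in B}p_k(x_k).$$
This polynomial is nonzero, since the zero function splits. It is homogeneous of degree one in each block of variables $p_k$. Its factors are therefore homogeneous in each block, and in a factorization each block occurs in exactly one factor. A nontrivial factorization would thus split $\varphi$. Hence $\Phi$ is irreducible over $\mathbb R$.

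If all the minors vanished, then with new blocks $q_i,q_j$ we would have
$$\Phi(p_i,p_j,p)\,\Phi(q_i,q_j,p)=\Phi(p_i,q_j,p)\,\Phi(q_i,p_j,p).$$
By unique factorization, $\Phi(p_i,p_j,p)$ would divide one of the two nonzero factors on the right. This is impossible, because the first does not involve $p_j$ and the second does not involve $p_i$. □

**Proposition 6.** The non-regular inputs lie in the zero set of a polynomial that does not vanish identically on the product of the input simplices. The regular inputs form an open dense set of full measure.

*Proof:* Suppose that $\{i,j\}\subseteq B\subseteq U$, and that $(y,x^*_{B^c})$ gives a slice on $B$ that does not split. Form the matrix
$$\Theta_{ab}=\sum_{x_U:\,x_i=a,\,x_j=b}W(y|x_U,x^*_{U^c})\prod_{k\in U\setminus\{i,j\}}P_k(x_k).$$
Substituting the point mass at $x_k^*$ for each $P_k$ with $k\in U\setminus B$ turns $\Theta$ into the matrix of Lemma 5. So some $2\times2$ minor of $\Theta$ is a nonzero polynomial. Suppose that $P$ has full support and this minor is nonzero at $P$. Then the matrix
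$$\Pr(Y=y,X_{U^c}=x^*_{U^c},X_i=a,X_j=b)=P(x^*_{U^c})P_i(a)P_j(b)\Theta_{ab}$$
has rank at least two, and so $\delta(i,j,U)>0$.

Next, since user $i$ is not idle, there are $y,a,a'$ for which
$$\sum_{x_{[M]\setminus i}}\big(W(y|a,x_{[M]\setminus i})-W(y|a',x_{[M]\setminus i})\big)\prod_{k\ne i}P_k(x_k)$$
is a nonzero polynomial. Where it is nonzero and $P$ has full support, $I(X_i;Y)>0$.

Multiply these finitely many polynomials and all the coordinates $P_k(a)$. The product vanishes at every non-regular input. It is nonzero and homogeneous in each block $P_k$, so it does not vanish identically on the product of the simplices. Its zero set there has measure zero. Openness follows from the continuity of mutual information. □

There is no restriction on the hypergraphs that arise.

**Proposition 7.** Every family $\mathcal E$ of subsets of $[M]$ of size at least two is the hypergraph of a channel with binary inputs and no idle user.

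*Proof:* If $\mathcal E$ is empty, take $Y=X_{[M]}$. Otherwise let the channel draw $B\in\mathcal E$ uniformly. It outputs $(B,*)$ if the input word $x$ is the zero word or the indicator word $1_B$, and it outputs $(B,x)$ otherwise. Two words at Hamming distance one are never confused, so no user is idle.

A slice supported on at most one point splits. It remains to consider slices of $W((B,*)|\cdot)$ on sets $C\supseteq B$. If there is a $k\in C\setminus B$, the indicator of $x_k=0$ splits off. If $C=B$ and $x_{B^c}=0$, the support consists of the two constant words. This is not a product set, so the slice does not split. □

We turn to the labels. A *preorder* $\preceq$ is a reflexive and transitive relation. One may read $i\preceq j$ as "$i$ is decoded no later than $j$". Its *groups* are the classes of the equivalence $i\preceq j\preceq i$. An element $i\in B$ is *first* in $B$ if $i\preceq j$ for all $j\in B$.

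**Definition 8.** A preorder $\preceq$ on $S\subseteq[M]$ is *admissible* if

1. every hyperedge $B\subseteq S$ has a first element, and
2. $\preceq$ is generated by the relations $i\preceq j$ in which $i$ is first in a hyperedge $B\subseteq S$ and $j\in B$.

A *label* is a triple $\lambda=(S,\preceq|A)$ with $\preceq$ admissible on $S$ and $A\subseteq S^c$. Its number of groups is $g(\lambda)$. A set $T$ is *closed* for $\lambda$ if $T\subseteq S$ and if $i\in T$, $i\preceq j$ imply $j\in T$. We put
$$\mathcal F_\lambda=\{R\in\mathcal R:\ R_i=0\text{ for }i\in A,\text{ and every closed set is tight at }R\}.$$

The labels of [1] are the *telescopic* expressions $\ell=(S_1,\dots,S_m|A)$, where $S=S_1\supsetneq\dots\supsetneq S_m\ne\emptyset$ and $A\subseteq S^c$. We allow $m=0$, with $S=\emptyset$. The users in $G_t=S_t\setminus S_{t+1}$ are said to have *level* $t$.

Each $\ell$ yields a label $\lambda(\ell)=(S,\preceq|A)$. Its preorder is generated by the relations $i\preceq j$ in which $i$ has the lowest level in a hyperedge $B\subseteq S$ and $j\in B$. Levels never decrease along $\preceq$. Hence the first elements of $B$ are exactly those of lowest level, and $\preceq$ is admissible.

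Every label arises in this way. Indeed, list its groups as $G_1,\dots,G_m$ in any order compatible with $\preceq$. The elements of lowest level in a hyperedge are then its first elements.

**Lemma 9.** Let $\lambda=\lambda(\ell)=(S,\preceq|A)$.

(a) For every $P$, we have $\mathcal F_\ell=\mathcal F_\lambda\ne\emptyset$.

(b) If $P$ is regular, then $R_i=0$ throughout $\mathcal F_\lambda$ only if $i\in A$, and $T$ is tight throughout $\mathcal F_\lambda$ only if $T$ is closed.

*Proof:* (a) If $\sigma$ lists $S$ by nondecreasing level, then $v^\sigma\in\mathcal F_\ell$. Each $S_t$ is closed, so $\mathcal F_\lambda\subseteq\mathcal F_\ell$. For the reverse inclusion, let $R\in\mathcal F_\ell$ and let $T$ be closed. Since $S_t$ is tight,
$$R(T\cap G_t)\ge f(S_t)-f(S_t\setminus(T\cap G_t))=\sum_{B\subseteq S_t,\ B\cap T\cap G_t\ne\emptyset}\mu(B).$$
By Lemma 3, a set $B$ that contributes to this sum is either a singleton in $T$ or a hyperedge with a first element in $T$. In both cases $B\subseteq T$. The sum therefore equals $f(T\cap S_t)-f(T\cap S_{t+1})$. Adding over $t=1,\dots,m$ gives $R(T)\ge f(T)$, so $T$ is tight.

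(b) Take $\sigma$ as above. By (3) and regularity, $v_i^\sigma>0$ for $i\in S$. For $i\notin S\cup A$, placing $i$ in front of $\sigma$ gives a point of $\mathcal F_\ell$ whose $i$-th coordinate is positive. This proves the first claim.

If $T\not\subseteq S$, then $v^\sigma(T)\le f(T\cap S)<f(T)$, again by (3).

Finally, let $T\subseteq S$ fail to be closed. Then some generating relation leaves $T$. That is, there are a hyperedge $B\subseteq S_t$ and users $i\in B\cap T\cap G_t$ and $j\in B\setminus T$. Choose $\sigma$ so that $i$ precedes the other users of level $t$. Both $S_t$ and $S_t\setminus i$ are then tails of $\sigma$. If $T$ were tight at $v^\sigma$, Lemma 1(a) would make $T\cap S_t$ and $(T\cap S_t)\setminus i$ tight. Since $T\cap S_t\subseteq S_t\setminus j$, submodularity would give
$$v_i^\sigma=f(T\cap S_t)-f((T\cap S_t)\setminus i)\ge f(S_t\setminus j)-f(S_t\setminus\{i,j\})=v_i^\sigma+\delta(i,j,S_t).$$
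This contradicts regularity, because $i\sim_{S_t}j$. □

**Theorem 10.** Let $W$ be any discrete memoryless multiple-access channel without idle users. For every $P$, the faces of $\mathcal R$ are exactly the sets $\mathcal F_\lambda$. For every regular $P$, and hence for almost every $P$, the following also hold.

1. Each face has exactly one label.
2. The face with label $\lambda=(S,\preceq|A)$ has dimension $M-|A|-g(\lambda)$.
3. It is contained in the face with label $\lambda'=(S',\preceq'|A')$ iff $A'\subseteq A$ and every set closed for $\lambda'$ is closed for $\lambda$.

In particular, all regular inputs give the same face lattice, and it depends only on $\mathcal H$.

*Proof:* Given $c\in\mathbb R^M$, let $\gamma_1<\dots<\gamma_m$ be its distinct positive entries, and let $\gamma_0=0$. Define $\ell(c)$ by $S_t=\{i:c_i\ge\gamma_t\}$ and $A=\{i:c_i<0\}$. For $R\in\mathcal R$,
$$c\cdot R=\sum_t(\gamma_t-\gamma_{t-1})R(S_t)+\sum_{i\in A}c_iR_i\le\sum_t(\gamma_t-\gamma_{t-1})f(S_t),$$
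with equality exactly on the nonempty set $\mathcal F_{\ell(c)}$. Every $\ell$ is of the form $\ell(c)$. So the faces are the sets $\mathcal F_\ell$, which by Lemma 9(a) are the sets $\mathcal F_\lambda$.

Let $P$ be regular. By Lemma 9(b), the face $\mathcal F_\lambda$ determines $A$ and the closed sets. These determine $\lambda$: the largest closed set is $S$, and $i\preceq j$ iff every closed set containing $i$ contains $j$. This proves statement 1. Statement 3 is also immediate from Lemma 9(b).

The affine hull of a face is cut out by the constraints that hold with equality throughout it. Closed sets are unions of groups, and each group is a difference of two closed sets. The indicator vectors of the closed sets therefore span a space of dimension $g(\lambda)$. The equations $R_i=0$, $i\in A$, add $|A|$ to the rank. This proves statement 2. □

For $\ell=(T|\emptyset)$, the groups are the connected components formed in $T$ by the hyperedges contained in $T$. At a regular input the facets are thus the $M$ faces $R_i=0$ and the faces $\mathcal F_T$ with $T$ nonempty and connected. The next result decides all intersections.

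**Proposition 11.** Let $P$ be regular, and let $S=T_1\cup\dots\cup T_k$. Then $\mathcal F_{T_1,\dots,T_k|A}\ne\emptyset$ iff

(i) $A\cap S=\emptyset$, and

(ii) every hyperedge $B\subseteq S$ has an element $i$ such that each $T_a$ containing $i$ contains $B$.

*Proof:* If the intersection is nonempty, it has a label $(S',\preceq|A')$. By Lemma 9(b), $A\subseteq A'$ and each $T_a$ is closed. This gives (i), and any first element of $B$ satisfies (ii).

Conversely, assume (i) and (ii). Let $n(i)$ be the number of sets $T_a$ containing $i$. Define $\ell$, with the given $A$, by arranging $S$ into levels according to increasing $n$. Let $B$ and $i$ be as in (ii). Every $j\in B$ lies in all the sets containing $i$. Hence $n(j)\ge n(i)$, with equality only if $i$ and $j$ lie in the same sets. So every element of lowest level in $B$ has the property in (ii). Each $T_a$ is therefore closed for $\lambda(\ell)$, and the intersection contains $\mathcal F_{\lambda(\ell)}$. □

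To recover [1], note that by the chain rule its non-degeneracy condition says that all $I(X_i;Y)$ and all $\delta(i,j,U)$ are positive. By (5) and Lemma 3 with $U=\{i,j\}$, this holds iff $P$ is regular and every pair is a hyperedge. The admissible preorders are then the total ones, and the labels become telescopic. Condition (ii) then says that the $T_a$ are nested, which is [1, Proposition 5].

## 3 Product structure and group successive decoding

For disjoint sets $G$ and $K$, let $\mathcal R_{YX_K|X_G}$ be the rate polytope of the channel with inputs $X_G$ and output $(Y,X_K)$, and let $\mathcal D_{YX_K|X_G}$ be its dominant face. For a group $G$ of a label $(S,\preceq|A)$, let $K(G)$ be the union of $S^c$ and all groups strictly preceding $G$.

**Theorem 12.** Let $\lambda=(S,\preceq|A)$.

(a) For every $P$, we have $R\in\mathcal F_\lambda$ iff $R_i=0$ for $i\in A$, $R_{S^c}\in\mathcal R_{Y|X_{S^c}}$, and $R_G\in\mathcal D_{YX_{K(G)}|X_G}$ for every group $G$.

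(b) Let $P$ be regular and let $R$ lie in the relative interior of $\mathcal F_\lambda$. Along any chain for which $R$ is decodable, $i\preceq j$ implies that $i$ is decoded no later than $j$.

*Proof:* (a) List the groups in an order compatible with $\preceq$. By Lemmas 9(a) and 1(b), $\mathcal F_\lambda$ is a Cartesian product of nonempty sets. The factor on $S^c$ is the one stated. The factor on $G$ is $\mathcal D_{YX_K|X_G}$, where $K$ consists of $S^c$ and the groups listed before $G$. This factor is the projection of $\mathcal F_\lambda$ onto the coordinates in $G$, so it does not depend on the listing. For each $G$ there is a compatible listing with $K=K(G)$.

(b) A set that is tight at a relative interior point is tight on the whole face. By Lemma 9(b), the sets tight at $R$ are therefore exactly the closed sets, and $S$ is one of them. If $R$ is decodable along a chain $(S'_t)$, Lemma 1(a) shows that each $S\cap S'_t$ is tight, hence closed. Thus $i\in S'_t$ and $i\preceq j$ imply $j\in S'_t$. □

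By (a), the receiver starts with the users outside $S\cup A$. Those in $A$ have rate zero and need no decoding. It can then decode each group as soon as the preceding groups are known, and incomparable groups can be handled in parallel.

By (b), at a regular input and a relative interior point, no schedule satisfying (4) can break up a group or reverse one of these precedences. No such claim is made for the users outside $S$, whose upper rate constraints have slack.

Suppose now that decoding proceeds in rounds. In each round, several single-user decoders run in parallel, with the users of earlier rounds as side information.

**Corollary 13.** Let $P$ be regular, and let $v$ be a vertex of the dominant face, with label $([M],\preceq|\emptyset)$. The least number of rounds for which $v$ satisfies all the single-user rate constraints is the number of users in a longest chain of $\preceq$.

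*Proof:* The groups are singletons by Theorem 10. Decode $i$ in round $r$ if the longest chain ending at $i$ has $r$ users. This works by Theorem 12(a), since knowing additional independent inputs cannot decrease mutual information.

For the same reason, a valid schedule stays valid when the users of each round are decoded serially, in any order. By Theorem 12(b), distinct comparable users must therefore lie in different rounds. □

## 4 Counting the faces of dimension $D$

For $U\subseteq[M]$, let
$$d_U(z)=\sum_{\preceq}z^{|U|-g(\preceq)},$$
where the sum runs over the admissible preorders on $U$ and $g(\preceq)$ is the number of groups. In particular, $d_\emptyset=1$. For $C\subseteq U$, let $\kappa(C,U)$ be the number of connected components of the graph on $C$ whose edges are the pairs with $i\sim_Uj$.

**Lemma 14.** For $U\ne\emptyset$,
$$d_U(z)=\sum_{\emptyset\ne C\subseteq U}(-1)^{\kappa(C,U)-1}\,z^{|C|-\kappa(C,U)}\,d_{U\setminus C}(z).\tag{6}$$

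*Proof:* Fix $C$, and consider the admissible preorders on $U$ in which $C$ is a union of minimal groups. If a hyperedge $B\subseteq U$ meets $C$, minimality shows that its first elements are exactly those of $B\cap C$. The relations generated by such hyperedges therefore depend only on $C$. They divide $C$ into $\kappa(C,U)$ groups, and none of them starts in $U\setminus C$. The other generating relations come from hyperedges inside $U\setminus C$. Hence the restriction of the preorder to $U\setminus C$ is admissible and determines the preorder.

Every admissible preorder on $U\setminus C$ is such a restriction. To see this, take a telescopic sequence that yields it and place $U$ in front. The preorders under consideration thus have total weight $z^{|C|-\kappa(C,U)}d_{U\setminus C}(z)$.

On the right of (6), a preorder with $r\ge1$ minimal groups is now counted $\sum_{k=1}^r\binom rk(-1)^{k-1}=1$ times. □

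**Theorem 15.** Define $N_{\mathcal H}(D)$ by
$$\sum_{D=0}^MN_{\mathcal H}(D)z^D=\sum_{U\subseteq[M]}(1+z)^{M-|U|}d_U(z).\tag{7}$$

(a) If $P$ is regular, $\mathcal R$ has exactly $N_{\mathcal H}(D)$ faces of dimension $D$.

(b) For every $P$, it has at most $N_{\mathcal H}(D)$ faces of dimension $D$.

(c) If $P$ is not regular, it has fewer than $N_{\mathcal H}(0)$ vertices.

*Proof:* (a) For a label $(U,\preceq|A)$,
$$M-|A|-g=(|U|-g)+(M-|U|-|A|).$$
Summing over $A\subseteq U^c$ shows that $N_{\mathcal H}(D)$ counts the labels with $M-|A|-g=D$. Now apply Theorem 10.

(b) For any polytope in $\mathbb R^M$, the vectors $c$ whose maximizing face is a given $D$-dimensional face form a relatively open cone of dimension $M-D$. The sets
$$\Lambda_\lambda=\{c:\lambda(\ell(c))=\lambda\}$$
partition $\mathbb R^M$ and do not depend on $P$. For every $P$, each $c\in\Lambda_\lambda$ has maximizing face $\mathcal F_\lambda$. Taking a regular input, which exists by Proposition 6, we see that $\Lambda_\lambda$ is a cone of dimension $|A|+g(\lambda)$.

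Now let $P$ be arbitrary, and let $\mathcal F$ be a face of dimension $D$. Its cone is a finite union of sets $\Lambda_\lambda$ with $\mathcal F_\lambda=\mathcal F$, and one of them must have dimension $M-D$. So $\mathcal F$ has a label counted by $N_{\mathcal H}(D)$. Different faces have different labels, which proves (b).

(c) By the proof of (b), it suffices to find two labels counted by $N_{\mathcal H}(0)$ that give the same face. A sequence $\sigma$ gives one such label, with face $\{v^\sigma\}$: use its tails as the telescopic sequence and the unlisted users as $A$.

If $I(X_i;Y)=0$, take an ordering of $[M]$ that starts with $i$, and the same sequence with $i$ deleted. The two greedy points agree, while the labels have different sets $A$.

If $i\sim_Uj$ and $\delta(i,j,U)=0$, take orderings $(i,j,\dots)$ and $(j,i,\dots)$ of $U$ that agree after the second place. Again the greedy points agree. In one label $i$ strictly precedes $j$, and in the other $j$ strictly precedes $i$. □

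When all pairs are hyperedges, $\kappa$ is always $1$ and $d_U$ enumerates the ordered partitions of $U$. Then (7) gives the numbers in [1, Theorem 12].

For the channel $Y=(X_1\oplus X_2,X_2\oplus X_3)$, we get $d_{[3]}=3+3z+z^2$ and $d_U=1$ for all other $U$. The right side of (7) is $10+15z+7z^2+z^3$. The polytope is combinatorially a cube with one corner cut off.

## 5 Other channels and non-regular inputs

Lemma 1 and the proofs from Lemma 9 onward use only three facts:

* $f$ is nondecreasing and submodular, with $f(\emptyset)=0$;
* $\mu$ vanishes as in Lemma 3;
* regular inputs exist.

We verify these for two further families. The first fact holds for both by the independence of the inputs.

**Proposition 16.** In each of the following cases almost every input is regular, and the conclusions of Theorems 10, 12 and 15 and of Proposition 11 hold.

(a) The input alphabets are finite, the output alphabet is any measurable space, and no user is idle. Here $\mathcal H$ consists of the sets $B$ with $|B|\ge2$ for which $\mu(B)$ is not identically zero as a function of $P$.

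(b) $Y=\sum_iE_iX_i+Z$, where the $E_i$ are nonzero real matrices and $Z$ is a standard Gaussian vector. The inputs are centered Gaussian vectors, parametrized by their positive definite covariances $Q_i$. Here $\mathcal H$ consists of the connected sets of size at least two in the graph that joins $i$ and $j$ when $\Gamma_{ij}=E_i^{\mathsf T}E_j\ne0$.

*Proof:* (a) The vanishing of $\mu$ holds by definition. We next check that $f$ is analytic. For a single-user channel $V$ with finitely many inputs $a$, let $w_a$ be the density of $V(\cdot|a)$ with respect to $\nu=\sum_aV(\cdot|a)$. With $\eta(u)=-u\log u$, its mutual information is
$$\int\eta\Big(\sum_ap_aw_a\Big)d\nu-\sum_ap_a\int\eta(w_a)\,d\nu.$$
Since $\nu$ is finite and $\sum_aw_a=1$, this is continuous on the simplex and holomorphic where all $p_a$ have positive real part. Hence each $f(S)$ is continuous in $P$ and analytic on the inputs of full support. It therefore suffices to show that no quantity in Definition 4 vanishes identically.

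For $I(X_i;Y)$, freeze the other users at values for which the channel depends on $x_i$.

Suppose that $\delta(i,j,U)$ vanishes identically, and let $\{i,j\}\subseteq U'\subseteq U$. Then $\delta(i,j,U')$ is an average of values of $\delta(i,j,U)$ at inputs in which the users of $U\setminus U'$ are frozen. So it also vanishes identically. By (5) and induction on $|B|$, $\mu(B)$ vanishes identically whenever $\{i,j\}\subseteq B\subseteq U$. Thus $i\not\sim_Uj$.

(b) Let $Q_S$ be block diagonal with blocks $Q_i$, $i\in S$, and let $\Gamma_S=(\Gamma_{ij})_{i,j\in S}$. Then $f(S)=\frac12\log\det(I+Q_S\Gamma_S)$. If $B$ is disconnected and $C$ is one of its components, then $f(T)=f(T\cap C)+f(T\setminus C)$ for $T\subseteq B$, so $\mu(B)=0$. Also $I(X_i;Y)>0$, because $Q_iE_i^{\mathsf T}\ne0$.

The covariance of $X_U$ given $(Y,X_{U^c})$ is $(Q_U^{-1}+\Gamma_U)^{-1}$, and $\delta(i,j,U)>0$ iff its $(i,j)$ block is nonzero. For small covariances this matrix equals $\sum_{n\ge0}(-Q_U\Gamma_U)^nQ_U$.

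If $i\sim_Uj$, choose a shortest path $i=k_0,\dots,k_r=j$ inside $U$. Consider the part of the $(i,j)$ block that is linear in each $Q_{k_s}$ and free of the other covariances. As the path has no chords, this part is
$$(-1)^rQ_{k_0}\Gamma_{k_0k_1}Q_{k_1}\cdots\Gamma_{k_{r-1}k_r}Q_{k_r}.$$
It is a nonzero polynomial, as one sees by substituting $Q_k=u_ku_k^{\mathsf T}$ with generic vectors $u_k$. The block is therefore a nonzero rational function of the covariances, and it is nonzero almost everywhere. □

With scalar inputs in case (b), the polytope at full power is the capacity region. For almost all power constraints, the results then describe the capacity region itself. The graphical structure on its dominant face is the one associated with undirected graphical models in [5], [6].

We return to finite alphabets. Non-regular inputs do occur, and the uniform input of the modulo-2 adder with $M\ge2$ is an example. Propositions 7 and 11 list, for each $M$, all intersection patterns that occur at regular inputs. We show that no such list can be computed for arbitrary inputs.

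We use the following result of Li [14, Theorem 3]. Given $M$ and triples $(U_a,V_a,K_a)$, $a=0,\dots,k$, each consisting of pairwise disjoint subsets of $[M]$, it is undecidable whether the relations $Z_{U_a}\perp Z_{V_a}\mid Z_{K_a}$ for $a=1,\dots,k$ imply the relation for $a=0$, for all finitely supported random variables $Z_1,\dots,Z_M$.

**Proposition 17.** The following problem is undecidable. Given $M$ and sets $S_a,T_a\subseteq[M]$, $a=0,\dots,k$, determine whether
$$\mathcal F_{S_a,T_a}\ne\emptyset\ \text{ for }a=1,\dots,k\quad\Longrightarrow\quad\mathcal F_{S_0,T_0}\ne\emptyset$$
holds for all discrete memoryless channels and all product inputs.

*Proof:* We first claim that $\mathcal F_{S,T}\ne\emptyset$ iff the quantity in (2) is zero. If $S$ and $T$ are tight at $R$, then
$$f(S)+f(T)=R(S\cup T)+R(S\cap T)\le f(S\cup T)+f(S\cap T),$$
so it is zero. Conversely, if it is zero, take a greedy point at which $S\cup T$, $S$ and $S\cap T$ are tight. Then $T$ is tight there too.

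Given an instance of Li's problem, put $S_a=(V_a\cup K_a)^c$ and $T_a=(U_a\cup K_a)^c$. By the claim, $\mathcal F_{S_a,T_a}\ne\emptyset$ iff $X_{U_a}\perp X_{V_a}\mid(Y,X_{K_a})$. If the implication between independences is valid, applying it to the law of $X_{[M]}$ given each $Y=y$ proves the implication between faces.

If it is not valid, take a counterexample $Z$ whose components have values in a proper subset of $\mathbb Z_q$. Use the channel $Y_i=X_i+Z_i \pmod q$, $i\in[M]$, with uniform inputs. No user is idle, since $I(X_i;Y_i)=\log q-H(Z_i)>0$. The output is independent of $Z$, so given $Y=y$ the input vector is distributed as $y-Z$. It thus has the same conditional independences as $Z$, and the implication between faces fails. □

## 6 Summary

We have attached a hypergraph $\mathcal H$ to every discrete memoryless multiple-access channel without idle users, by asking which slices of the transition matrix split. At all regular inputs, which form an open dense set of full measure, the faces of $\mathcal R$ correspond one-to-one to the labels $(S,\preceq|A)$. A label with $g$ groups gives a face of dimension $M-|A|-g$. Its preorder states which users of $S$ must be decoded jointly and which groups must wait for others.

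Table 1 lists some consequences of (7) and of the description of the facets. Its first row is the case treated in [1]. At non-regular inputs the entries remain upper bounds and the product decomposition remains valid, but labels are no longer unique.

**Table 1.** Numbers of vertices and facets at a regular input, for $M\ge2$.

| Hyperedges | Vertices | Facets |
|---|---|---|
| All pairs, and possibly more | $\lfloor eM!\rfloor$ | $M+2^M-1$ |
| Only the pairs containing user 1 | $2^{M-1}+3^{M-1}$ | $2M+2^{M-1}-1$ |
| Only $[M]$ | $2^M+M-1$ | $2M+1$ |
| None | $2^M$ | $2M$ |
| Arbitrary $\mathcal H$ | $\sum_Ud_U(0)$ | $M$ plus the number of nonempty connected sets |
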